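\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{What the Fourth State Is Worth:\\
Optimal Learning Curves without Master Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A number format with two codes for zero appears to waste one of them. We show
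that the duplicate determines the optimal learning curve when the weight array
is the only memory kept during training. For quadratic loss with Gaussian
gradient noise, every format with a duplicate code, including 2-bit Signed-Zero
Ternary, attains the excess loss of an unlimited-memory Bayes learner up to a
factor $1+o(1)$. No format without one can sustain that rate, and we determine
the rate it can sustain. For Laplace or Gaussian targets the optimal regret is
$\Theta(\ln T)$ with the fourth state and $\Theta(\ln^3T)$ without it. The gap
becomes polynomial when the targets drift or when they avoid the rounding
thresholds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Low-bit networks are normally trained with a high-precision ``master'' copy of
every weight \cite{binaryconnect}, so their memory savings arrive only after
training. Uhlmann \cite{uhlmann} observed that Balanced Ternary (BT) leaves one
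2-bit code unused, and proposed Signed-Zero Ternary (SZT), which spends that
code on a second zero. He argued that the extra state improves training without
affecting the forward pass, and that formats should be compared under a fixed
resource budget.

The algorithm in \cite{uhlmann} keeps master weights, which already contain the
sign that the fourth state records. To find out what the state itself is worth,
we let the budget cover training too. The learner may keep nothing between
steps except the weight array, and we optimize over {\em all} update rules.
Table~\ref{tab:rates} gives the outcome.

\begin{table}[h]
\centering\small
\caption{Optimal excess loss per weight in a large model. A fraction of order
$r^a$ of the targets lies within $r$ of a rounding threshold. Laplace and
Gaussian targets have $a=1$.}
\label{tab:rates}
\begin{tabular}{@{}lcc@{}}
\toprule
 & {\bf Duplicate code (SZT)} & {\bf No duplicate (BT)}\\ \midrule
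Learning curve, $a<2$ & $t^{-(1+a)/2}$ & $(\ln^2t/t)^{(1+a)/2}$\\
Learning curve, $a\ge2$ & $t^{-(1+a)/2}$ & $t^{-(1+1/a)+o(1)}$\\
Regret over $T$ steps, $a=1$ & $\ln T$ & $\ln^3T$\\
Drift at rate $\rho$, $a=1$ & at most $\rho^{1-o(1)}$
   & at least $\rho^{2/3+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivation: why hidden memory matters}

A weight whose target is near a threshold can be settled only by accumulating
many gradients, and the running sum has to be kept somewhere. An SZT array can
keep it in the signs of its zeros. A BT array can remember something only by
changing the model.

The cheapest weights to change are those near a threshold. In BT these weights
are therefore both the consumers of memory and its suppliers. For $a<2$ supply
and demand balance up to two logarithmic factors. For $a>2$ supply runs out,
and making the statistical problem easier makes the optimal BT learning curve
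{\em worse}. Its exponent is $(1+a)/\max(a,2)$, which never exceeds $3/2$.

\subsection{Related work}

Li et al.\ \cite{li} analyze why stochastic rounding stalls without master
weights. Recent methods remove master weights but retain optimizer buffers
\cite{eco,duet}. Kinzel and Urbanczik \cite{kinzel} and Baldassi et al.\
\cite{baldassi} study perceptrons with few states per weight. In finite-memory
hypothesis testing \cite{cover}, Koplowitz \cite{koplowitz} showed that one
state beyond the number of hypotheses can decide whether a test converges.

The closest results are memory lower bounds for streams. Braverman, Garg and
Woodruff \cite{bgw} proved that approximating a sum of $n$ random signs takes
$\Omega(\log n)$ bits. Wu, Wang and Deng \cite{wwd} found the minimax rate for
streaming Gaussian mean estimation with $K$ states at a fixed horizon, in the
machine model that we use. Their rate changes by only a constant factor between
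$K=3^d$ and $K=4^d$. Our separation arises because the state is also the model,
and its loss is charged at every step. Lemma~\ref{lem:fisher} is a local form
of their Fisher-information bound, proved with the information cost of
\cite{bgw}. The main new converse tool is Lemma~\ref{lem:fast}, which prices
rewritable memory inside a model that must remain accurate.

Our BT construction uses syndrome coding for defective memories \cite{kt},
known in steganography as wet paper coding \cite{wet}, and a
successive-elimination test \cite{evendar}. The exponent $a$ is a margin
condition of the kind used in classification \cite{audibert}. The drift lower
bound follows the pattern of those for switching bandits \cite{garivier}.

Section~\ref{sec:formats} defines the model. Section~\ref{sec:results} states
the results, whose full proofs are in the appendices.
Section~\ref{sec:discussion} considers consequences and limits.

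\paragraph{Scope of analysis.}
We treat isotropic quadratic loss with Gaussian gradient noise, the
discrete-time counterpart of the Ornstein--Uhlenbeck proxy in \cite{uhlmann}.
The results concern the SZT {\em format}. We do not use the surrogate gradient
or the theorems of that paper, and we prove nothing about deep networks.

\section{Plain Formats (BT) vs.\ Redundant Formats (SZT)}\label{sec:formats}

\subsection{Formal definition of a format}

\begin{definition}
A {\em format} is a finite set of codes $\mathcal C$ with a decoder
$v:\mathcal C\to\mathbb R$ whose set of values $\cV$ has $q\ge2$ elements. It
is {\em plain} if $v$ is injective. Otherwise it is {\em redundant}, and $u_0$
denotes a value with at least two codes.
\end{definition}

BT and two's-complement integers are plain. SZT, with codes
$\{-1,0^-,0^+,+1\}$, is redundant, as is FP4. In a plain format we identify
codes with values.

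The {\em thresholds} are the midpoints of adjacent values. Let $Q(z)$ be the
value nearest to $z$, with ties broken downward, and let $g(z)$ be the distance
from $z$ to the nearest threshold. The excess loss of a value $u$ for a target
$z$ is
\[
  \ex(u,z)=(u-z)^2-(Q(z)-z)^2 .
\]

\subsection{In-place training}

At step $t$ a sample $X_t\in\mathbb R^d$ defines the loss
$\frac12\|w-X_t\|^2$. Seeing its gradient at the current weights is equivalent
to seeing $X_t$.

\begin{definition}
An {\em in-place rule} consists of an array $W_0\in\mathcal C^d$ and measurable
updates
\[
  W_t=F_t(W_{t-1},X_t,\xi_t)\in\mathcal C^d ,
\]
where the $\xi_t$ are fresh independent random variables. For a target vector
$\theta$, its {\em learning curve} is
\[
  \eps_t=\frac1d\sum_{i=1}^d\E\,\ex\big(v(W_{t,i}),\theta_i\big).
\]
\end{definition}

A rule may use the step number and the distribution of the problem, couple all
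coordinates, and compute without limit during a step. Our lower bounds allow
all of this. Our upper bounds use deterministic rules.

\subsection{Implementation note: duplicate codes as a workspace}
\label{sec:workspace}

Suppose at least $md$ weights have the value $u_0$. The codes of the first
$\lfloor md\rfloor$ such weights can hold any string of that many bits. A rule
can read the string, update it together with the weight values, and write it
back on the first $\lfloor md\rfloor$ weights that now have the value $u_0$.
None of this is visible in the forward pass.

We therefore describe rules for redundant formats as if they had a separate
workspace, and then bound the probability that it ever fails to fit. For SZT,
the available space is the ``entropy gap'' of \cite{uhlmann}, one bit for each
zero.

\section{Analytical Value of the Fourth State}\label{sec:results}

\begin{assumption}[Gaussian gradient noise]\label{ass:noise}
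$X_t=\theta+\sigma Z_t$, where $\sigma>0$ and the $Z_t\sim\mathcal N(0,I_d)$
are independent of each other and of $\theta$.
\end{assumption}

\begin{assumption}[Margin exponent]\label{ass:margin}
The $\theta_i$ are i.i.d.\ with a density $p$ of finite variance. For some
$a>0$ and $r_0>0$, we have $p(z)\asymp g(z)^{a-1}$ whenever $0<g(z)\le r_0$.
\end{assumption}

Here $\asymp$ means equality up to positive constant factors. The constants
$c,C>0$ may change from line to line. They depend on the format, $p$, $\sigma$
and any fixed exponents, but never on $d$, the time, the drift rate or the rule
being bounded.

Let $\eps_t^*$ be the least expected excess loss of any $\cV^d$-valued
estimator that sees all of $X_1,\dots,X_t$. No use of master weights can
improve on it. It has the usual rate under a margin condition.

\begin{proposition}[Unlimited memory]\label{prop:bayes}
$\eps_t^*\asymp t^{-(1+a)/2}$.
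\end{proposition}

\subsection{Sufficiency: one duplicate code matches unlimited memory}

\begin{theorem}[Redundant formats]\label{thm:redundant}
Every redundant format has a deterministic in-place rule with
\[
  \boxed{~\eps_t\le(1+o(1))\,\eps_t^*~}
\]
as $t\to\infty$, uniformly over $d\ge\ln^5t$.
\end{theorem}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:redundant})]
A background sweep measures a few weights at a time and settles those far from
a threshold. The others are a vanishing fraction. Each of them receives an
accumulator in the workspace, started early enough to include almost every
sample.
\end{proof}

\subsection{Necessity: the optimal curve of a plain format}

\begin{theorem}[Plain formats]\label{thm:plain}
Fix a plain format. The lower bounds below hold for every $d$, every in-place
rule and all sufficiently large $T$. The upper bounds are attained by a
deterministic in-place rule at every $t\ge2$ with $t^C\le d$.
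\begin{enumerate}
\item[(i)] If $a<2$, then
\[
  \sum_{t\le T}t^{(a-1)/2}\eps_t\ \ge\ c\,(\ln T)^{2+a},
  \qquad\text{and}\qquad
  \eps_t\le C\Big(\frac{\ln^2t}{t}\Big)^{(1+a)/2}\ \text{ is attainable.}
\]
\item[(ii)] If $a\ge2$, then for each $b>1+1/a$,
\[
  \max_{t\le T}\,t^b\eps_t\ \ge\ c\ln T,
  \qquad\text{and}\qquad
  \eps_t\le C\Big(\frac{\ln^4t}{t}\Big)^{1+1/a}\ \text{ is attainable.}
\]
\end{enumerate}
\end{theorem}

Substituting the upper bound of (i) into the sum gives $O((\ln T)^{2+a})$, so
(i) is sharp up to a constant. Part (ii) determines the exponent.

\begin{proof}[Sketch (full proof in Appendices~\ref{app:small}--\ref{app:plain})]
Excess loss $x^{1+a}$ lets a rule tamper with the weights within $x$ of a
threshold, a fraction $x^a$. To rewrite one of them quickly, the array must
also record where it is, which takes about $\ln(1/x)$ others. An accumulator
takes about $\ln t$ rewritable bits. Only a fraction $x^a/\ln^2t$ of the
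weights can therefore be measured at once.

For $a<2$, reaching resolution $x$ takes $x^{a-2}$ samples per weight on
average. Thus $tx^a/\ln^2t\approx x^{a-2}$, or $x\approx\ln t/\sqrt t$. For
$a>2$ the main cost is looking at every weight at all, and $tx^a\approx1$ up to
subpolynomial factors. The appendices show that no encoding avoids these costs,
and give one that meets them.
\end{proof}

\begin{corollary}[Regret]\label{cor:regret}
For Laplace or Gaussian targets and $d\ge T^C$, the optimal regret
$\sum_{t\le T}\eps_t$ is
\[
  \boxed{~\Theta(\ln T)\ \text{ for SZT},\qquad
          \Theta(\ln^3T)\ \text{ for BT}.~}
\]
\end{corollary}

\begin{proof}
Take $a=1$ in Proposition~\ref{prop:bayes} and Theorems~\ref{thm:redundant}
and~\ref{thm:plain}(i).
\end{proof}

\paragraph{Exactly representable targets.}
Suppose instead that $\theta_i$ is uniform on $\cV$. The proofs in
Appendices~\ref{app:redundant} and~\ref{app:large} then apply with $a$
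arbitrarily large. A redundant format attains $O(t^{-b})$ for any prescribed
$b$, while a plain format cannot sustain $O(t^{-b})$ for any $b>1$.

\subsection{Tracking: a polynomial gap for smooth targets}

Now let $\theta_0$ satisfy Assumption~\ref{ass:margin}, and at each step redraw
each coordinate from $p$ independently with probability $\rho$. Use the current
target $\theta_t$ in the definitions of $X_t$ and $\eps_t$, and put
$\bar\eps=\frac1T\sum_{t\le T}\eps_t$.

\begin{theorem}[Drifting targets]\label{thm:drift}
Let $a\ge1$ and $\eta>0$. For all sufficiently small $\rho$ and all
$T\ge4/\rho$:
\begin{enumerate}
\item[(i)] In a plain format, every in-place rule has
$\bar\eps\ge\rho^{(1+a)/(1+2a)+\eta}$, for every $d$.
\item[(ii)] In a redundant format, a deterministic in-place rule has
$\bar\eps\le\rho^{1-\eta}$ whenever $d\ge\rho^{-1}\ln T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:drift})]
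With $m$ rewritable bits per weight, a change goes unnoticed for about $1/m$
steps, which costs $\rho/m$. A plain format also pays $m^{1+1/a}$ for those
bits. A redundant format has a constant $m$ for free.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Redundancy vs.\ bit width}

The number of values affects only the constants in our rates. What changes the
rate is whether the array has states that the forward pass cannot see. Very few
are needed: the proof of Theorem~\ref{thm:redundant} works equally with a side
buffer of $m$ bits per weight, for any fixed $m>0$.

A duplicate zero can instead be reassigned to a new value \cite{razer}. That
lowers the approximation error, which excess loss does not count. We therefore
do not claim that SZT has lower total loss than a four-valued format. The
theorems quantify what such a reassignment gives up during in-place training.

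\subsection{Limits and open questions}

Our lower bounds constrain a trajectory, as is appropriate for a model that is
used while it learns. They do not give a gap at a single time announced in
advance when earlier errors are free. Our rules pool memory across weights, and
their constants are not tuned for practice.

The subpolynomial factor in Theorem~\ref{thm:plain}(ii) remains open. We also
have not shown that a plain format attains the exponent in
Theorem~\ref{thm:drift}(i).

\section{Conclusion}

For in-place training on quadratic loss, we have shown that:
\begin{itemize}
\item Two bits per weight in the SZT format are asymptotically as good as
      unlimited training memory (Theorem~\ref{thm:redundant}).
\item Without the fourth state, the optimal exponent is $(1+a)/\max(a,2)$, and
      a factor $\ln^2t$ in samples is lost even when $a<2$
      (Theorem~\ref{thm:plain}).
\item Under drift the gap is polynomial already for Laplace and Gaussian
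      targets (Theorem~\ref{thm:drift}).
\end{itemize}

\appendix

\section{Elementary Bounds and the Bayes Rate}\label{app:prelim}

Entropies are in nats. We have
$\ex(u,z)=2(Q(z)-u)\big(z-\frac{u+Q(z)}2\big)$. If $u\ne Q(z)$, the midpoint in
this formula is at distance at least $g(z)$ from $z$. If in addition $u$ is a
value nearest to $y$, the midpoint lies between $y$ and $z$. Hence
\begin{gather}
  c\,g(z)\,\one\{u\ne Q(z)\}\le\ex(u,z)\le C(1+|z|),\label{eq:ex1}\\
  \ex(u,z)\le C|y-z|\,\one\{g(z)\le|y-z|\}
     \quad\text{if $u$ is nearest to $y$}.\label{eq:ex2}
\end{gather}
By \eqref{eq:ex1} and Cauchy--Schwarz, an event of probability $\pi$
contributes at most $C\sqrt\pi$ to the expected excess of a weight. We use this
for all failure events. Assumption~\ref{ass:margin} gives
\begin{equation}\label{eq:margin}
  \Pr(g(\theta_i)\le r)\le Cr^a\qquad\text{for all }r>0 .
\end{equation}

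For any law $\mu$ on $\cV$, any $z$ and any $\beta>0$, Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
  H(\mu)\le\beta\,\E_{u\sim\mu}\ex(u,z)+\ln\sum_{u\in\cV}e^{-\beta\ex(u,z)}
        \le\beta\,\E_{u\sim\mu}\ex(u,z)+qe^{-c\beta g(z)} .
\end{equation}
By \eqref{eq:margin}, $\E e^{-c\beta g(\theta_i)}\le C\beta^{-a}$. Therefore
\begin{equation}\label{eq:partition}
  \E\sum_{u\in\cV}e^{-\beta\ex(u,\theta_i)}\le1+C\beta^{-a},
\end{equation}
and in a plain format, summing \eqref{eq:gibbs} over coordinates,
\begin{equation}\label{eq:entropy}
  H(W_t\mid\theta)\le d\,(\beta\eps_t+C\beta^{-a}).
\end{equation}

Shrink $r_0$ below a quarter of the smallest spacing between values. Fix a
threshold $\Delta$ between adjacent values $u_-<u_+$. Choose bounded sets
$G_-,G_+,G_0$ of positive probability on which $g\ge r_0/2$ and $Q$ equals
$u_-,u_+,u_0$ respectively. Apart from comparing error terms with $\eps^*_t$,
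Appendices~\ref{app:redundant} and~\ref{app:large} use only these sets, finite
variance and \eqref{eq:margin}.

\begin{lemma}[Flat response]\label{lem:flat}
Consider any estimator based on $t$ samples, and fix all targets except
$\theta_i$. Let $f(z)$ be the probability that its $i$th output $\hat u$ is
$u_+$ when $\theta_i=\Delta+z$. Then
\begin{equation}\label{eq:score}
  f'(z)=\sigma^{-1}\,\E_\theta\Big[\one\{\hat u=u_+\}\sum_{s\le t}Z_{s,i}\Big].
\end{equation}
If $y\le r_0$ and $f$ varies by less than $1/3$ on $[-y,y]$, then the excess
loss of $\hat u$, averaged over $\theta_i$, is at least $cy^{1+a}$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian likelihood gives \eqref{eq:score}. Either
$f\ge1/3$ on the whole interval or $f\le2/3$ on the whole interval. So on one
side of $\Delta$ the output is wrong with probability at least $1/3$. By
\eqref{eq:ex1} this costs at least $c\int_0^yz\cdot z^{a-1}\,dz$.
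\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
By \eqref{eq:score}, $|f'|\le\sqrt t/\sigma$. Apply Lemma~\ref{lem:flat} with
$y=\min\{r_0,\sigma/(7\sqrt t)\}$. Conversely, by \eqref{eq:ex2} and
\eqref{eq:margin}, rounding the sample mean costs at most
$C\,\E|\mathcal N(0,\sigma^2/t)|^{1+a}$.
\end{proof}

\section{Bayes-Optimal Training in a Redundant Format}\label{app:redundant}

The Bayes estimator applies a map $\delta_t$ to the sample mean of each
coordinate, namely $Q$ of the posterior mean. The posterior mean is
nondecreasing in the sample mean, so $\delta_t$ has at most $q-1$ jumps.

Let $t_k=2^{k^2}$ and call $(t_k,t_{k+1}]$ epoch $k$. In epochs $k$ to $k+2$ we
have $\ln t\asymp k^2$ and $t=t_k^{1+o(1)}$. An average begun in epoch $k$
clips its samples at $\pm t_k^{a+4}$ and rounds them to multiples of
$t_k^{-a-4}$, so it occupies $O(k^2)$ bits. Every weight starts at $u_0$, and
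the rule is idle until a large constant epoch $k_0$.

\paragraph{The rule.}
For each $k\ge k_0$:
\begin{enumerate}
\item {\bf Survey.} In epoch $k$, take the weights in batches of
$\lceil d/k^3\rceil$ and average each batch over $\lceil\sqrt{t_k}\rceil$
steps. Put $i$ on the list $A_k$ if its average is within $r_k=t_k^{-1/8}$ of a
threshold.
\item {\bf Accumulate.} For $i\in A_k$, keep the running average of coordinate
$i$ through epochs $k+1$ and $k+2$.
\item {\bf Display.} At time $t$ in epoch $k+2$, a weight in $A_k$ displays
$\delta_t$ of its running average.
\end{enumerate}
Whenever step 3 does not apply, a weight displays $Q$ of its latest completed
survey, if it has one. While step 3 applies, that value is kept in the
workspace.

\paragraph{Excess loss.}
Fix $i$ and a time $t$ in epoch $k+2$. Let $\bar X$ be the exact mean of
coordinate $i$ over the last $n=t-t_{k+1}$ steps. Outside an event of
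probability $O(t^{-2-a})$, the following hold.
\begin{itemize}
\item No sample of coordinate $i$ in these three epochs is clipped, by
Chebyshev's inequality.
\item Its surveys in these epochs are within $r_k/2$ of $\theta_i$, since their
standard deviation is at most $\sigma t_k^{-1/4}$.
\item Rounding does not change $\delta_t(\bar X)$, since $\bar X$ has density
at most $C\sqrt t$.
\end{itemize}
If $i\notin A_k$, then $g(\theta_i)>r_k/2$ and the weight displays
$Q(\theta_i)$. If $i\in A_k$, it displays $\delta_t(\bar X)$. Its expected
excess is thus at most $\E\ex(\delta_t(\bar X),\theta_i)+O(t^{-1-a/2})$.

We have $(t-n)/n\le4^{-k}$. On $|y|\le\sigma\ln t/\sqrt n$, the density of
$\mathcal N(0,\sigma^2/n)$ is therefore at most $\exp(4^{-k}\ln^2t)=1+o(1)$
times that of $\mathcal N(0,\sigma^2/t)$. The remaining $y$ have
superpolynomially small probability. The expected excess is at most
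\[
  (1+o(1))\,\eps_t^*+O(t^{-1-a/2})=(1+o(1))\,\eps_t^* .
\]

\paragraph{Space.}
With a separate workspace, the coordinates evolve independently. For
$j\ge k_0$, \eqref{eq:margin} and the accuracy of the survey give
$\Pr(i\in A_j)\le1/(2j^3)$. By Hoeffding's inequality, $|A_j|\le d/j^3$ except
with probability $e^{-d/(2j^6)}$. A subset of that size can be named with
$O(d\ln j/j^3)$ bits. At most three lists are live at once, so epoch $j$ needs
$O(d/j+j^2)$ bits.

Let $4m=\Pr(\theta_i\in G_0)$. Given $\theta_i\in G_0$, and for $k_0$ large,
all surveys of $i$ are within $r_0/4$ of $\theta_i$ with probability at least
$1/2$. Such a weight is never listed and always displays $u_0$. So, except with
probability $e^{-2m^2d}$, at least $md$ weights display $u_0$ at all times.

For $k_0$ large and $d\ge\ln^5t$, the workspace therefore fits as in
Section~\ref{sec:workspace} up to time $t$, except with probability
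$e^{-c\ln^2t}$. This proves Theorem~\ref{thm:redundant}. \qed

\section{Lower Bound for Plain Formats: \texorpdfstring{$a<2$}{a<2}}
\label{app:small}

We use three standard facts. Let $Z$ be a standard Gaussian vector and $Y$ a
random vector of the same dimension.
\begin{itemize}
\item $\KL(Y\Vert Z)\ge\frac12\|\E Y\|^2$.
\item If $Y$ and $Z$ are independent, then
$\KL\big((Y+Z)/\sqrt2\,\Vert\,Z\big)\le\frac12\KL(Y\Vert Z)$. This is entropy
decay along the Ornstein--Uhlenbeck semigroup \cite[Ch.~5]{bgl}.
\item $\E_P\Psi\le\KL(P\Vert R)+\ln\E_Re^{\Psi}$ (Donsker--Varadhan).
\end{itemize}
Define the normalized Fisher information of the array by
\[
  \cJ_s=\frac1d\,\E\big\|\E[Z_1+\dots+Z_s\mid W_s,\theta]\big\|^2 .
\]

\subsection{Accuracy requires Fisher information}

\begin{lemma}\label{lem:risk}
There is $c_0>0$ such that $\eps_s/y^{1+a}+y^{2-a}\cJ_s\ge c_0$ for all $s$ and
all $0<y\le r_0$.
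\end{lemma}

\begin{proof}
Fix $i$ and the other targets, and take $f$ from Lemma~\ref{lem:flat}. By
\eqref{eq:score},
\[
  \sigma^2f'(z)^2\le\E_\theta\Big(\E_\theta\Big[\sum_{t\le s}Z_{t,i}\Bigm|W_s\Big]\Big)^2 .
\]
If $f$ varies by at least $1/3$ on $[-y,y]$, then Cauchy--Schwarz gives
\[
  \frac19\le\int_{-y}^yf'(z)^2\,p(\Delta+z)\,dz\ \int_{-y}^y\frac{dz}{p(\Delta+z)} .
\]
The last integral is at most $Cy^{2-a}$ because $a<2$. Otherwise
Lemma~\ref{lem:flat} gives excess at least $cy^{1+a}$. Average over $i$ and the
other targets.
\end{proof}

\subsection{Fisher information requires rewritable memory}

\begin{lemma}\label{lem:fisher}
For integers $2\le\ell\le T_0$ and all $s$,
\[
  \cJ_s\le4T_0+\frac4{d\ln\ell}\sum_{T_0<t\le s}H(W_t\mid W_{t-\ell},\theta).
\]
\end{lemma}

\begin{proof}
Condition on $\theta$ throughout, so that $(W_t)$ is a Markov chain. Let
\[
  \mathcal I=\{j:T_0<j\le s-\ell\},\qquad
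  \Gamma=\E\Big\|\E\Big[\sum_{j\in\mathcal I}Z_j\Bigm|W_s\Big]\Big\|^2 .
\]
At most $2T_0$ indices are omitted, so the corresponding quantity for the full
sum is at most $4T_0d+2\Gamma$.

Fix $0\le r<\ell$ and put $Y_j=\E[Z_j\mid W_{j-1},W_{j+r}]$ for
$j\in\mathcal I$. By the Markov property, $\E[Z_j\mid W_s]=\E[Y_j\mid W_s]$,
and $Y_j$ has mean zero given the history up to time $j-1$. Since $Y_j$ is
determined at time $j+r$, the $Y_j$ in one residue class modulo $r+1$ are
orthogonal. Hence
\[
  \frac{\Gamma}{r+1}\le\sum_{j\in\mathcal I}\E\|Y_j\|^2
  \le2\sum_{j\in\mathcal I}I(Z_j;W_{j+r}\mid W_{j-1}).
\]
For $j\le t$, the Markov property also gives
\[
  I(Z_j;W_t\mid W_{j-1})\le H(W_t\mid W_{j-1})-H(W_t\mid W_j).
\]
Sum over $r$ and group the terms by $t=j+r$. The entropy differences are
nonnegative and telescope, so
$\Gamma\ln\ell\le2\sum_{T_0<t\le s}H(W_t\mid W_{t-\ell})$. Now average over
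$\theta$.
\end{proof}

\subsection{Rewritable memory requires excess loss}

The next lemma gains a factor $\ln\beta$ over \eqref{eq:entropy} for the part
of the array that changes quickly.

\begin{lemma}[Price of rewritable memory]\label{lem:fast}
In a plain format with $a<2$, for all large $\beta$ and all
$1\le\ell\le\min\{t,\beta^{1/5}\}$,
\[
  H(W_t\mid W_{t-\ell},\theta)\le
  \frac{Cd}{\ln\beta}\big(\beta\eps_t+\beta\eps_{t-\ell}+\beta^{-a}\big).
\]
\end{lemma}

\begin{proof}
Write $V=W_{t-\ell}$ and $W=W_t$.

{\em Step 1: removing the dependence on $\theta$.}
Let $\bar X$ be the mean of $X_{t-\ell+1},\dots,X_t$. Let $S$ be the mean of
these samples and $\ell$ further independent samples that the rule never sees.
Given $(V,\theta)$, the variables $W$ and $S$ are conditionally independent
given $\bar X$. The second standard fact gives
\[
  I(W;S\mid V,\theta)\le\tfrac12I(W;\bar X\mid V,\theta)
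  \le\tfrac12H(W\mid V,\theta).
\]
Since $S$ is sufficient for $\theta$ in the $2\ell$ samples, $W$ is independent
of $\theta$ given $(V,S)$. Let $B_i=B_i(V,S)\in[0,1]$ be the entropy of the law
of $W_i$ given $(V,S)$, divided by $\ln q$. Set it to $0$ at arrays that $V$
never equals. Then
\begin{equation}\label{eq:step1}
  H(W\mid V,\theta)\le2H(W\mid V,S)\le2\ln q\;\E\sum_iB_i .
\end{equation}

{\em Step 2: weights far from a threshold.}
Let $U_i=\one\{g(\theta_i)\le\beta^{-4/5}\}$. Apply \eqref{eq:gibbs} to the law
of $W_i$ given $(V,S)$, with $z=\theta_i$ and with $\beta/\ln\beta$ in place of
$\beta$. This is also the law of $W_i$ given $(V,S,\theta)$. When $U_i=0$, the
last term of \eqref{eq:gibbs} is at most $q\exp(-c\beta^{1/5}/\ln\beta)$.
Therefore
\begin{equation}\label{eq:step2}
  \E\sum_iB_i(1-U_i)\le\frac{Cd}{\ln\beta}(\beta\eps_t+\beta^{-a}).
\end{equation}

{\em Step 3: an accurate array cannot locate many near weights.}
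Let $\tilde\theta_i$ be the nearest threshold if $g(\theta_i)\le\beta^{-3/5}$,
and let $\tilde\theta_i=\theta_i$ otherwise. Let $P$ be the law of
$(\theta,S)$. Let $R$ be the law with the same $\theta$ but with
$S\sim\mathcal N(\tilde\theta,\frac{\sigma^2}{2\ell}I_d)$. By
\eqref{eq:margin},
\begin{equation}\label{eq:PR}
  \KL(P\Vert R)=\frac{\ell}{\sigma^2}\,\E\|\theta-\tilde\theta\|^2
  \le Cd\,\beta^{1/5-3(2+a)/5}\le Cd\,\beta^{-a}.
\end{equation}

Put $\gamma=\frac a{10}\ln\beta$. For $u\in\cV$ let
$\omega=e^{-\beta\ex(u,\theta_i)}$. We claim that
\begin{equation}\label{eq:near}
  e^\gamma\,\E[U_i\omega\mid\tilde\theta_i]\le\E[\omega\mid\tilde\theta_i].
\end{equation}
The left side vanishes unless $\tilde\theta_i$ is a threshold. Near a threshold
$\ex(u,z)$ is continuous and monotone in $z$, because its slope $2(Q(z)-u)$
does not change sign. Consider the two side intervals on which
$\beta^{-4/5}<g\le\beta^{-3/5}$. On one of them, $\omega$ is at least its
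supremum over the central interval. That side interval has probability at least
$c\beta^{-3a/5}$, and the central one has probability at most
$C\beta^{-4a/5}$. Their ratio $C\beta^{-a/5}$ is below $e^{-\gamma}$ for large
$\beta$, which proves \eqref{eq:near}.

For a constant $B\in[0,1]$ we have $e^{\gamma BU_i}\le1+Be^\gamma U_i$. So
\eqref{eq:near} implies
\begin{equation}\label{eq:factor}
  \E\big[\omega\,e^{B(\gamma U_i-1)}\mid\tilde\theta_i\big]
  \le e^{-B}(1+B)\,\E[\omega\mid\tilde\theta_i]
  \le\E[\omega\mid\tilde\theta_i].
\end{equation}
For $w\in\cV^d$ define
\[
  \Phi_w=\sum_i\big[B_i(w,S)(\gamma U_i-1)-\beta\ex(w_i,\theta_i)\big].
\]
Under $R$ and given $(\tilde\theta,S)$, each $B_i(w,S)$ is constant, and the
$\theta_i$ are independent with their laws given $\tilde\theta_i$. By
\eqref{eq:factor} and \eqref{eq:partition},
\[
  \E_R\sum_we^{\Phi_w}\le\sum_w\prod_i\E e^{-\beta\ex(w_i,\theta_i)}
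  \le(1+C\beta^{-a})^d .
\]
Since $\Phi_V\le\ln\sum_we^{\Phi_w}$, Donsker--Varadhan and \eqref{eq:PR} give
\[
  \E\sum_iB_i(\gamma U_i-1)\le d\,(\beta\eps_{t-\ell}+C\beta^{-a}).
\]
Adding $\gamma$ times \eqref{eq:step2} yields
\[
  (\gamma-1)\,\E\sum_iB_i\le Cd\,(\beta\eps_t+\beta\eps_{t-\ell}+\beta^{-a}).
\]
Substitute this into \eqref{eq:step1}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:plain}(i)}

For a constant $\kappa\in(0,1]$ to be chosen, set
\[
  y_t=\frac{\kappa\ln T}{\sqrt t},\qquad
  \nu_t=\frac{\eps_t}{y_t^{1+a}},\qquad
  \Sigma=\sum_{t\le T}\frac{\nu_t}{t}.
\]
Let $T_0=\lceil T^{(2-a)/8}\rceil$ and $\ell=\lfloor T_0^{1/12}\rfloor$. For
large $T$ and $t>T_0$, Lemma~\ref{lem:fast} applies with $\beta=1/y_t$. Both
$\ln\beta$ and $\ln\ell$ are at least $c\ln T$, and $t-\ell\ge t/2$.
Lemma~\ref{lem:fisher} then gives
\[
  \cJ_s\le4T_0+\frac C{\ln^2T}\sum_{T_0<t\le s}y_t^a\,(1+\nu_t+\nu_{t-\ell}),
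\]
with $C$ independent of $\kappa$.

Apply Lemma~\ref{lem:risk} with $y=y_s$, divide by $s$, and sum over
$\sqrt T\le s\le T$. We have $\sum_{s\ge t}y_s^{2-a}/s\le Cy_t^{2-a}$. In
particular, the term $4T_0$ contributes $O(T^{-(2-a)/8}\ln^2T)=o(1)$. Using
$y_t^2=\kappa^2\ln^2T/t$, we obtain
\[
  \frac{c_0}3\ln T\le\Sigma+o(1)+C\kappa^2(\ln T+\Sigma).
\]
A small fixed $\kappa$ gives $\Sigma\ge c\ln T$. Multiplying by
$(\kappa\ln T)^{1+a}$ proves the claim. \qed

\section{Lower Bound for Plain Formats: \texorpdfstring{$a\ge2$}{a>=2}}
\label{app:large}

Here $1/p$ is not integrable at a threshold, so we compare targets a fixed
distance apart. We allow time-dependent targets for use in
Appendix~\ref{app:drift}. For a fixed path $\Theta=(\theta_t)$, let $P_\Theta$
be the law of the arrays up to the time in question. Put
$I_{t,i}=I(Z_{t,i};W_t\mid W_{t-1})$, computed under $\Theta$.

The coordinates of $Z_t$ are independent of each other and of $W_{t-1}$, so
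$\sum_iI_{t,i}$ is at most the entropy of $W_t$ under $\Theta$. Averaging over
$\Theta$ and using \eqref{eq:entropy},
\begin{equation}\label{eq:Iti}
  \frac1d\sum_i\E I_{t,i}\le\frac1dH(W_t\mid\theta_t)
  \le\beta\eps_t+C\beta^{-a}\qquad\text{for all }\beta>0 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\Theta'$ differ from $\Theta$ only in coordinate $i$, only at times in a
set $\mathcal T$, and by at most a constant. For every fixed integer $k\ge1$
and all $M_t\ge1$,
\[
  \KL(P_\Theta\Vert P_{\Theta'})
  \le C\sum_{t\in\mathcal T}\big(M_t^2I_{t,i}+M_t^{-k}\big).
\]
\end{lemma}

\begin{proof}
Work under $\Theta$ and fix $t\in\mathcal T$. Put
\[
  \delta=\frac{\theta'_{t,i}-\theta_{t,i}}{\sigma},\qquad
  \lambda=e^{\delta Z_{t,i}-\delta^2/2},\qquad
  \Lambda=\E[\lambda\mid W_{t-1},W_t].
\]
Then $\Lambda$ is the ratio of the two transition probabilities, and
$\E\Lambda=1$. In the chain rule, step $t$ contributes
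$\E[\Lambda-1-\ln\Lambda]$.

Let $D$ be the divergence of the law of $Z_{t,i}$ given $(W_{t-1},W_t)$ from
$\mathcal N(0,1)$, so that $\E D=I_{t,i}$. Put $\psi(x)=\min\{x^2,|x|\}$. If
$\Lambda\ge\frac12$, then
\[
  \Lambda-1-\ln\Lambda\le(\Lambda-1)^2/\Lambda\le2\psi(\Lambda-1).
\]
If $\Lambda<\frac12$, then $\psi(\Lambda-1)\ge\frac14$, and Jensen's inequality
gives
\[
  -\ln\Lambda\le\delta^2/2+|\delta|\sqrt{2D}\le\delta^2+D .
\]
In both cases $\Lambda-1-\ln\Lambda\le C\psi(\Lambda-1)+D$.

Split $\lambda=\min\{\lambda,M_t\}+(\lambda-M_t)_+$. Write
$\Lambda-1=b_1+b_2$ for the centered conditional means of the two parts.
Pinsker's inequality gives $b_1^2\le M_t^2D/2$. Also
$\E|b_2|\le2M_t^{-k}\E\lambda^{k+1}\le CM_t^{-k}$. The claim follows from
$\psi(b_1+b_2)\le4b_1^2+2|b_2|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:plain}(ii)]
Let $K=\max_{t\le T}t^b\eps_t$ and $b'=ab/(1+a)>1$. With $\beta=t^{b/(1+a)}$,
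the right side of \eqref{eq:Iti} is at most $(K+C)t^{-b'}$.

Choose $i$ uniformly and draw $\theta$ conditioned on $\theta_i\in G_-$. Obtain
$\theta'$ by redrawing coordinate $i$ conditioned on $G_+$. The conditioning
events have constant probability. Apply Lemma~\ref{lem:step} with
$M_t=t^{2/k}$, where $4/k<b'-1$. Both series converge, so
$\E\KL(P_\theta\Vert P_{\theta'})\le C(K+1)$.

The Bretagnolle--Huber inequality states that
$P(A)+P'(A^c)\ge\frac12e^{-\KL(P\Vert P')}$. Take $A=\{W_{T,i}=u_+\}$. By
\eqref{eq:ex1}, both probabilities have mean at most $C\eps_T$. Jensen's
inequality gives
\[
  CKT^{-b}\ge C\eps_T\ge e^{-C(K+1)},
\]
so $K\ge c\ln T$ for large $T$.
\end{proof}

\section{Optimal Training in a Plain Format}\label{app:plain}

\subsection{A test that also finds cheap weights}

\begin{lemma}\label{lem:test}
Let $x=2^{-J}$ be small. Put $\mu=x^{a-2}$ if $a<2$ and $\mu=J^2$ if $a\ge2$.
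There is a sequential test for one coordinate that outputs a value $\hat u$,
may raise a flag, and has the following properties when $\theta_i\sim p$.
\begin{enumerate}
\item $\E\big[\ex(\hat u,\theta_i)+\one_{\rm flag}\,|\theta_i-\Delta|\big]
      \le Cx^{1+a}$.
\item $\Pr({\rm flag})\ge cx^a$, and a flag implies $\hat u\in\{u_-,u_+\}$.
\item It uses at most $C/x^2$ samples, and at most $C\mu$ on average.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_j=2^{-j}$ and $A=16(2+a)$. Stage $j=1,\dots,J$ takes
\[
  n_j=\lceil A\sigma^2(J-j+1)/r_j^2\rceil
\]
fresh samples, rounds them to multiples of $x/4$, and computes their mean
$Y_j$. Stop when $g(Y_j)>r_j$ or $j=J$, and output $Q(Y_j)$. Raise the flag if
stage $J$ is reached and $|Y_J-\Delta|\le x$.

Up to an error of $x/8$ we have $Y_j=\theta_i+N_j$, where the
$N_j\sim\mathcal N(0,\sigma^2/n_j)$ are independent. They satisfy
$\E N_j^2\le r_j^2$ and $\Pr(|N_j|>r_j/2)\le e^{-A(J-j+1)/8}$. Reaching stage
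$j\ge2$ requires $g(\theta_i)\le2r_{j-1}+|N_{j-1}|$. By \eqref{eq:margin},
stage $j$ is therefore reached with probability at most $Cr_j^a$, and this
event is independent of $N_j$. Summing $n_j$ and $r_j^an_j$ gives property 3.

A wrong output at stage $j<J$ requires $|N_j|>r_j/2$, and by \eqref{eq:ex2} it
costs at most $C|N_j|$. By Cauchy--Schwarz, these stages contribute at most
\[
  C\sum_{j<J}r_j^{1+a}e^{-A(J-j+1)/16}\le Cx^{1+a}.
\]
At stage $J$, both terms in property 1 are at most $C(x+|N_J|)$. This proves
property 1.

Finally, the flag is raised if $|\theta_i-\Delta|\le x/4$ and
$|N_j|\le r_j/2$ for all $j$. These two events are independent, with
probabilities at least $cx^a$ and $1/2$.
\end{proof}

By \eqref{eq:ex2}, a flagged weight may display either of $u_\pm$ at cost
$C|\theta_i-\Delta|$.

\subsection{Manufacturing a rewritable bit}

A {\em block of order $k$} is an aligned run of $2^{k+1}$ weights. Index each
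of its halves by $\mathbb F_2^k$. Its {\em address} is the sum of the indices
of the first-half weights that equal $u_+$. Its {\em bit} records whether the
second-half weight at that address equals $u_+$. We write the bit by setting
that weight to $u_+$ or $u_-$, which leaves the address unchanged.

Every block is thus a valid one-bit memory, whatever it contains. It remains to
make the address point to a cheap weight.

Fix a large constant $K$. Choose $x=x_k$, a power of two with
$x^a\asymp k2^{-k}$, so that $\Pr({\rm flag})\ge Kk2^{-k}$. Then $J\asymp k$. A
{\em refresh} of a block lasts $D_k=\lceil K'\mu/x^a\rceil$ steps, for a
constant $K'$ chosen after $K$, and proceeds as follows.
\begin{enumerate}
\item Test the weights in index order with $k$ tests running at once, starting
a new test whenever one ends. Write each output into its weight.
\item Remember a maximal linearly independent set of flagged first-half
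indices, and one flagged second-half index.
\item At the end, switch some remembered first-half weights between $u_-$ and
$u_+$ so that the address equals the remembered second-half index.
\end{enumerate}
The starting time of a test depends only on tests of smaller index. So, if all
tests are allowed to finish, the targets and test records are i.i.d.\ across
the block. A refresh can {\em fail} in three ways.

{\em Too few flags.}
Step 3 is possible if the flagged first-half indices span $\mathbb F_2^k$ and
the second half has a flag. Each nonzero linear functional is nonzero on
$2^{k-1}$ indices. By a union bound, the failure probability is at most
$2^ke^{-Kk/2}$.

{\em A missed deadline.}
If the tests use $L$ samples in total, they finish within $L/k+C/x^2$ steps.
Since $x^{-2}\le\mu/x^a$, the variable $Lx^a/\mu$ is a sum of independent terms
in $[0,C]$, with total mean $O(k)$. By Chernoff's bound, the deadline is missed
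with probability at most $e^{-Kk}$ if $K'$ is large.

{\em Overflow.}
We abandon the refresh if a sample exceeds $e^{Kk}$ in absolute value. By
Chebyshev's inequality, this has probability at most $C2^kD_ke^{-2Kk}$.

Both $1/x_k$ and $D_k$ grow at most exponentially in $k$, at a rate that
depends only on $a$. For $K$ large and all large $k$, the total failure
probability is therefore at most $x_k^{2+2a}$.

A running test needs $O(k)$ bits for its index, stage, counter and sum. The
remembered indices need $O(k^2)$ bits. A refresh therefore runs in $R_k$ bits,
for an integer $R_k\asymp k^2$.

\subsection{Proof of the upper bounds in Theorem~\ref{thm:plain}}

Run epochs $k=k_0,k_0+1,\dots$ from any initial array, with $k_0$ a large
constant. Epoch $k$ refreshes all $n=\lfloor d/2^{k+1}\rfloor$ blocks of order
$k$, taking $\lfloor n/(R_k+1)\rfloor$ at a time in a fixed order. The rule
stops updating once $n<2(R_k+1)$.

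Each block that is not being refreshed supplies one bit of workspace. If it has
already been refreshed in this epoch, it supplies its own bit. Otherwise it
supplies the bit of its first half, which is a block of order $k-1$. This gives
at least $R_k$ bits for each active refresh, at locations determined by the
step number and the array. No workspace has to be carried between rounds. The
epoch fits in
\[
  T_k=2(R_k+1)D_k\asymp k^2\mu/x_k^a
\]
steps, and we give it exactly that length.

Consider a weight in a block during epoch $k>k_0$. Unless its refresh in epoch
$k-1$ or $k$ fails, it either displays its latest test output, or was flagged
by that test and displays one of $u_\pm$. By Lemma~\ref{lem:test} and the
failure bound, its expected excess is at most
$C(x_{k-1}^{1+a}+x_k^{1+a})\le Cx_k^{1+a}$. The weights outside all blocks add
at most $C2^k/d$ to $\eps_t$.

The $T_k$ grow geometrically, up to constant and polynomial factors in $k$. So
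$t\asymp T_k$ and $k\asymp\ln t$ in epoch $k>k_0$. If $d\ge t^C$, the rule has
not stopped and $2^k/d\le x_k^{1+a}$. Finally, $t\asymp T_k$ means
\[
  x_k^2\asymp\frac{\ln^2t}{t}\quad(a<2),\qquad
  x_k^a\asymp\frac{\ln^4t}{t}\quad(a\ge2).
\]
This gives both upper bounds. The first epoch has constant length and is
absorbed into $C$. \qed

\section{Drifting Targets}\label{app:drift}

\subsection{Proof of Theorem~\ref{thm:drift}(i)}

It suffices to rule out $\bar\eps\le\rho^b$ for a fixed $b$ with
$\frac{1+a}{1+2a}<b<1$. Suppose that this bound holds. Put $b'=ab/(1+a)$, so
that $b+b'>1$, and fix $k$ with $3/k<b+b'-1$. Set
\[
  \beta=\rho^{-b/(1+a)},\qquad M=\rho^{-1/k},\qquad
  L=\lfloor\rho^{-b'+3/k}\rfloor\le T/4 ,
\]
and for $L<t\le T$ define
\[
  \Gamma_t=\sum_{t-L<s\le t}\big[M^2(\beta\eps_s+C\beta^{-a})+M^{-k}\big].
\]
The average of $\Gamma_t$ over these times is $O(\rho^{1/k})$. By Markov's
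inequality, at least half of them have both $\Gamma_t=o(1)$ and $\eps_t=o(1)$,
uniformly as $\rho\to0$.

Fix such a $t$ and a lag $1\le h\le L$, and choose $i$ uniformly. Consider two
events, both of which require $\theta_{t-h,i}\in G_-$.
\begin{itemize}
\item $E_h$: coordinate $i$ is not redrawn during $(t-h,t]$. This has
probability at least $c$.
\item $E'_h$: it is redrawn into $G_+$ at time $t-h+1$, and not again up to
time $t$. This has probability at least $c\rho$.
\end{itemize}
Couple the two conditioned paths so that, up to time $t$, they differ only in
coordinate $i$ during $(t-h,t]$. By Lemma~\ref{lem:step} and \eqref{eq:Iti},
the expected divergence is at most $C\Gamma_t=o(1)$.

By \eqref{eq:ex1}, $\Pr(W_{t,i}=u_+\mid E_h)\le C\eps_t=o(1)$. Pinsker's
inequality then gives $\Pr(W_{t,i}=u_+\mid E'_h)=o(1)$, although $u_+$ is the
correct value on $E'_h$. The events $E'_h$ are disjoint, so
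$\eps_t\ge c\rho L$. Hence
\[
  \rho^b\ge\bar\eps\ge c\rho^{1-b'+3/k},
\]
which is false for small $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:drift}(ii)}

\paragraph{The rule.}
Fix an integer $J\ge1$ with $2/(J+1)<\eta$, and let
$N=\lfloor\rho^{-1/(J+1)}\rfloor$. Split the weights into $N$ nearly equal
batches and start them at $u_0$. Run levels $j=1,\dots,J$ concurrently. Level
$j$ cycles through the batches and averages each over $N^j$ steps, so it
measures every weight once in $N^{j+1}$ steps.

Put $r_j=N^{-j/2}\ln N$. When a level-$j$ measurement returns $Y$, keep the
current value if it equals $Q(y)$ for some $y$ with $|y-Y|\le r_j$. Otherwise
replace it by $Q(Y)$. Simultaneous results are processed in a fixed order.

Call a measurement {\em clean} if its target is not redrawn during it. With
clipping and rounding to $O(\ln N)$ bits, a clean measurement is within $r_j/2$
of its target except with probability $O(\rho^4)$. For a given weight and time,
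we may therefore assume this accuracy for all clean measurements in the last
$2N^{J+1}$ steps, at a cost of $O(\rho)$ in excess loss.

\paragraph{Excess loss.}
A {\em disturbance} of a weight is time $0$, a redraw, or the end of an unclean
measurement. Its {\em age} is the time since its last disturbance. The age
depends only on redraw times, so it is independent of $\theta_{t,i}$. Each
redraw causes at most $J+1$ disturbances. So for $s\ge1$, the expected fraction
of times with age at most $s$ is $O(\rho s)$.

If the age exceeds $N^{j+1}$, a clean level-$j$ measurement has ended in the
last $N^{j+1}$ steps. It leaves a value $Q(y)$ with
$|y-\theta_{t,i}|\le2r_j$. Later measurements at levels $j$ and above preserve
this property. Those at a level $j'<j$ leave the value alone, because
$2r_j+r_{j'}/2\le r_{j'}$ for $N\ge16$.

By \eqref{eq:ex2} and \eqref{eq:margin}, the expected excess is then at most
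$Cr_j^{1+a}\le Cr_j^2$. Splitting according to age,
\[
  \bar\eps\le C\Big(\rho N^2+\sum_{j<J}\rho N^{j+2}r_j^2+r_J^2\Big)
  \le C\rho N^2\ln^2N=o(\rho^{1-\eta}).
\]

\paragraph{Space.}
The accumulators take $O(d\ln N/N)=o(d)$ bits. At any time $t$, with
probability at least a constant, a weight has its target in $G_0$, and has had
no redraw and no inaccurate clean measurement in the last $\min\{t,2N^{J+1}\}$
steps. Such a weight displays $u_0$. Indeed, either it has never left $u_0$, or
its age exceeds $N^2$ and the argument above applies with $2r_1<r_0/2$.

With a separate workspace, the weights are independent. By Hoeffding's
inequality, at least $cd$ of them display $u_0$ at all times up to $T$, except
with probability $Te^{-cd}$. This is $O(\rho^2)$ when $d\ge\rho^{-1}\ln T$, so
Section~\ref{sec:workspace} turns the rule into an in-place rule at an extra
cost of $O(\rho)$. \qed

\begin{thebibliography}{99}\small

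\bibitem{uhlmann} J.~Uhlmann. The fourth state: Signed-zero ternary for stable
LLM quantization (and more). arXiv:2508.05905, 2025.

\bibitem{binaryconnect} M.~Courbariaux, Y.~Bengio and J.-P.~David.
BinaryConnect: Training deep neural networks with binary weights during
propagations. {\em NeurIPS}, 2015.

\bibitem{li} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein.
Training quantized nets: A deeper understanding. {\em NeurIPS}, 2017.

\bibitem{eco} M.~Nikdan, A.~Zandieh, D.~Alistarh and V.~Mirrokni. ECO:
Quantized training without full-precision master weights. arXiv:2601.22101,
2026.

\bibitem{duet} S.~Kim and S.~Yun. Discrete weight updates for extreme low-bit
training without master weights. arXiv:2612.18371, 2026.

\bibitem{kinzel} W.~Kinzel and R.~Urbanczik. On-line learning in a discrete
state space. arXiv:cond-mat/9705257, 1997.

\bibitem{baldassi} C.~Baldassi, A.~Braunstein, N.~Brunel and R.~Zecchina.
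Efficient supervised learning in networks with binary synapses. {\em PNAS},
2007.

\bibitem{cover} T.~M.~Cover. Hypothesis testing with finite statistics.
{\em Ann.\ Math.\ Statist.}, 1969.

\bibitem{koplowitz} J.~Koplowitz. Necessary and sufficient memory size for
$m$-hypothesis testing. {\em IEEE Trans.\ Inform.\ Theory}, 1975.

\bibitem{bgw} M.~Braverman, S.~Garg and D.~P.~Woodruff. The coin problem with
applications to data streams. {\em FOCS}, 2020.

\bibitem{wwd} Z.~Wu, Z.~Wang and M.~Deng. The cost of working memory in
streaming mean estimation. arXiv:2610.39540, 2026.

\bibitem{kt} A.~V.~Kuznetsov and B.~S.~Tsybakov. Coding in a memory with
defective cells. {\em Problemy Peredachi Informatsii}, 1974.

\bibitem{wet} J.~Fridrich, M.~Goljan, P.~Lison\v{e}k and D.~Soukal. Writing on
wet paper. {\em IEEE Trans.\ Signal Process.}, 2005.

\bibitem{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and
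stopping conditions for the multi-armed bandit and reinforcement learning
problems. {\em JMLR}, 2006.

\bibitem{audibert} J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for
plug-in classifiers. {\em Ann.\ Statist.}, 2007.

\bibitem{garivier} A.~Garivier and E.~Moulines. On upper-confidence bound
policies for switching bandit problems. {\em ALT}, 2011.

\bibitem{razer} Y.~Chen et al. RaZeR: Pushing the limits of NVFP4 quantization
with redundant zero remapping. arXiv:2501.04052, 2025.

\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. {\em Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.

\end{thebibliography}

\end{document}
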